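\documentclass[oneside,11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tl}{\tilde{\ell}}
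\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^\top}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_{2}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_{1}}
\newcommand{\fronorm}[1]{\lVert #1 \rVert_{F}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{A Short Convergence Analysis for\\ Online Low-Rank Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online low-rank subspace clustering (OLRSC) learns a basis for a union of subspaces from a stream of samples. Its main guarantee, due to Shen, Li and Xu, is that the basis converges to a stationary point of the expected loss, provided that the second moment matrix of the coefficients stays uniformly positive definite. We give an elementary proof of about a page, which follows the norm of a least-squares estimate and uses no martingale convergence theorem, empirical process or smoothness property. The proof shows that the theorem holds \emph{vacuously}: under the other hypotheses, the proviso fails with probability one. We therefore also give a short direct analysis without the proviso, for parameter schedules that include the usual ones. The gradients then vanish on average, and after a ridge term is added the iterates approach the stationary set.
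\end{abstract}

\section{Introduction}\label{sec:intro}

Subspace clustering seeks to segment data that lie near a union of low-dimensional subspaces. A standard method is low-rank representation \citep{liu2013}. Given samples $Z \in \R^{p\times n}$ and a dictionary of atoms $Y \in \R^{p\times n}$, usually $Y = Z$, it solves
\begin{align*}
\min_{X, E}\ \frac{\lambda_1}{2}\fronorm{Z - YX - E}^2 + \lVert X\rVert_* + \lambda_2\onenorm{E}.
\end{align*}
To avoid storing the $n \times n$ matrix $X$, \citet{shen2015,shen2016} factor it as $U\trans V$ and introduce a basis $D \in \R^{p \times d}$, tied to $YU\trans$ by a quadratic penalty of weight $\lambda_3$. Their algorithm OLRSC updates $D$ after each sample. Their main theorem \citep[Theorem~3]{shen2015} states that the iterates $D_t$ converge to a stationary point of the expected loss.

The original argument combines quasi-martingale convergence, Donsker's theorem, a sensitivity analysis of the coding step, and separate limit theorems for the surrogate and the empirical loss. Besides shortening it, a proof of the full statement has to settle three points.
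\begin{enumerate}[label=$(I\arabic*)$]
\item The running value $M_t$ of $YU\trans$ must be controlled. The published bound on it (Proposition~2 there) replaces the matrix $\by_t\by_t\trans$ by the scalar $\twonorm{\by_t}^2$, so that proof cannot be reused.\label{is:M}
\item The weight $\lambda_3$ may be any sequence of order $o(t)$, whereas the published estimates use a single value at consecutive steps.\label{is:lambda}
\item The claim concerns the whole sequence $D_t$, whereas the last step of the published argument passes to a subsequence.\label{is:whole}
\end{enumerate}

\subsection{Contribution}

Our proof rests on the fact that nothing in the expected loss restrains the scale of $D$. Enlarging the basis and shrinking the coefficients keeps the fit and lowers the penalty. If the coefficients stayed nondegenerate, as the theorem assumes, then the least-squares basis would be bounded, and yet its squared norm would grow like $\log t$. The nondegeneracy assumption thus fails almost surely (Theorem~\ref{thm:degenerate}). This proves the theorem as stated, including \ref{is:M}--\ref{is:whole}, and shows that it is vacuous (Theorem~\ref{thm:main}).

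A vacuous theorem gives no assurance about the algorithm, so we add a guarantee whose hypotheses can be met (Theorem~\ref{thm:direct}). It drops the nondegeneracy assumption and asks that $\lambda_3/t$ be non-increasing. Its proof is independent of the first one and does not use the inconsistency of the original hypotheses.

\subsection{Related Work}

The analysis of \citet{shen2015}, like that of online robust PCA \citep{feng2013}, descends from \citet{mairal2010}. There the dictionary is confined to a compact set, with the stated purpose of keeping it from growing while the coefficients shrink. OLRSC has no such constraint. We have not seen the consequence for its assumptions recorded before.

The shortest general treatments of such algorithms known to us are those of \citet{mairal2013} and \citet{razaviyayn2016}. They take strongly convex surrogates and bounded iterates, prove that the surrogate gap vanishes, and conclude that accumulation points are stationary. \citet{lyu2022} obtains rates and relaxes strong convexity by regularizing the update. \citet{cappe2009} and \citet{dieuleveut2025} treat the sufficient statistics as a stochastic approximation scheme. These results do not cover the coupling with $M_t$, and they do not address \ref{is:whole}.

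Our tools are borrowed. Identity~\eqref{eq:rls} is recursive least squares, which appears in dictionary learning in \citet[Section~3.5]{mairal2010} and \citet{skretting2010}. The logarithmic telescoping is a trace version of a device of \citet{lai1982}. The bound on $M_t$ adapts the analysis of the randomized Kaczmarz method \citep{strohmer2009,needell2010}. A gradient of fixed sign along one direction also forces divergence in separable logistic regression \citep{soudry2018}. Theorem~\ref{thm:direct} uses the surrogate descent of \citet{mairal2010}, the gradient estimate of \citet{mairal2013}, and sufficient statistics in place of a Donsker class. Its ridge term is suggested in \citet[Section~4.1]{mairal2010}.

\subsection{Overview}

Section~\ref{sec:setup} recalls the loss and the algorithm. Section~\ref{sec:theory} proves the main theorem in full and then states two supplements, and Section~\ref{sec:conclusion} concludes. The appendix serves only the supplements.

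\subsection{Notation}

Vectors are bold and matrices are capitals. We write $\inner{\cdot}{\cdot}$ and $\fronorm{\cdot}$ for the Frobenius inner product and norm, $\lVert\cdot\rVert_*$ for the nuclear norm, $\sigma_{\min}$ for the least singular value, and $\preceq$ for the semidefinite order. The letter $K$ denotes a positive deterministic constant that does not depend on time and may change from line to line.

\section{Problem Formulation and Algorithm}\label{sec:setup}

The loss of a basis $D \in \R^{p\times d}$ on a sample $\bz \in \R^p$ is $\ell(D;\bz) \defeq \min_{\bv,\be}\tl(D,\bv,\be;\bz)$, where
\begin{align*}
\tl(D,\bv,\be;\bz) \defeq \frac{\lambda_1}{2}\twonorm{\bz - D\bv - \be}^2 + \frac12\twonorm{\bv}^2 + \lambda_2\onenorm{\be}.
\end{align*}
The minimizer $(\bv,\be)$ is unique by strict convexity. Let $\br = \bz - D\bv - \be$ be its residual. Comparison with $(\boldsymbol 0,\boldsymbol 0)$ shows that, whatever $D$ is,
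\begin{align}\label{eq:bounded}
\twonorm{\br} \leq \twonorm{\bz}, \qquad \twonorm{\bv}^2 \leq \lambda_1\twonorm{\bz}^2, \qquad \onenorm{\be} \leq \frac{\lambda_1}{2\lambda_2}\twonorm{\bz}^2.
\end{align}
Setting the gradient in $\bv$ to zero gives
\begin{align}\label{eq:opt}
\bv = \lambda_1 D\trans\br.
\end{align}
The main proof uses no other property of the loss.

\subsection{Expected Loss}

The expected loss is $f(D) \defeq \EXP_{\bz}[\ell(D;\bz)]$. The next result, proved in Appendix~\ref{app:grad}, motivates the main proof and is used for Theorem~\ref{thm:direct}.

\begin{proposition}\label{prop:grad}
Suppose that $\twonorm{\bz} \leq \alpha_1$ almost surely, and let $L = \lambda_1^2\alpha_1^2$. Then $f$ is continuously differentiable, $\nabla f(D) = -\lambda_1\EXP[\br\bv\trans]$, and for all $D$ and $W$,
\begin{align*}
\lvert f(D+W) - f(D) - \inner{\nabla f(D)}{W}\rvert \leq \frac{L}{2}\fronorm{W}^2.
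\end{align*}
\end{proposition}

Together with~\eqref{eq:opt}, it yields
\begin{align}\label{eq:radial}
\inner{\nabla f(D)}{D} = -\EXP\twonorm{\bv}^2.
\end{align}
So descent pushes $D$ outward, and $D$ is stationary only if almost every sample has coefficient zero.

\subsection{Algorithm}

OLRSC starts from a basis $D_0$ and zero matrices $A_0$, $B_0$, $M_0$. At step $t$ it receives a sample $\bz_t$ and an atom $\by_t$, and with a prescribed weight $\lambda_{3,t} > 0$ it computes
\begin{gather}
(\bv_t,\be_t) = \argmin_{\bv,\be}\tl(D_{t-1},\bv,\be;\bz_t), \qquad
\bu_t = \frac{(D_{t-1} - M_{t-1})\trans\by_t}{\twonorm{\by_t}^2 + 1/\lambda_{3,t}}, \notag\\
A_t = A_{t-1} + \bv_t\bv_t\trans, \qquad B_t = B_{t-1} + (\bz_t - \be_t)\bv_t\trans, \qquad M_t = M_{t-1} + \by_t\bu_t\trans, \notag\\
D_t = (\lambda_1B_t + \lambda_{3,t}M_t)(\lambda_1A_t + \lambda_{3,t}I)^{-1}. \label{eq:D}
\end{gather}
This is Algorithm~1 of \citet{shen2015}, with its quadratic subproblems solved in closed form. The update of $M_t$ is a relaxed projection:
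\begin{align}\label{eq:M}
M_t = (I - P_t)M_{t-1} + P_tD_{t-1}, \qquad P_t \defeq \frac{\by_t\by_t\trans}{\twonorm{\by_t}^2 + 1/\lambda_{3,t}}, \qquad 0 \preceq P_t \preceq I.
\end{align}
The initial basis is drawn independently of the data, so we condition on it and treat it as fixed. We write $\F_t$ for the $\sigma$-field generated by $\{\bz_i,\by_i\}_{i \leq t}$.

\section{Theoretical Analysis}\label{sec:theory}

The assumptions of \citet{shen2015} are the following.
\begin{enumerate}[label=$(A\arabic*)$]
\item The observations $(\bz_t,\by_t)$ are i.i.d., and almost surely $\twonorm{\bz_t}$ and $\twonorm{\by_t}$ lie in a fixed interval $[\alpha_0,\alpha_1]$ with $\alpha_0 > 0$.\label{as:data}
\item Almost surely, $\liminf_{t}\sigma_{\min}(A_t/t) > 0$.\label{as:A}
\end{enumerate}
Their conditions on the parameters are these.
\begin{enumerate}[label=$(P\arabic*)$]
\item $\lambda_1$ and $\lambda_2$ are positive constants.\label{as:l12}
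\item $\eps_t \defeq \lambda_{3,t}/t$ tends to zero.\label{as:l3}
\end{enumerate}
We take~\ref{as:A} in its weakest form: the lower bound may be random and need only hold from a random time on. In~\ref{as:data} we count the atoms among the observed data, which includes the usual choice $\by_t = \bz_t$. Proposition~\ref{prop:atoms} treats other dictionaries.

Fix an integer $k \geq 1$, on which $K$ may depend. For $t \geq k$ define the events
\begin{align*}
\Omega_t \defeq \{A_s \succeq (s/k)I \text{ for all } k \leq s \leq t\}, \qquad \Omega_\infty \defeq \bigcap_{t \geq k}\Omega_t.
\end{align*}
On $\Omega_t$, let $C_t \defeq B_tA_t^{-1}$ be the least-squares basis and let $\Delta_t \defeq D_t - C_t$. Substituting $B_t = C_tA_t$ in~\eqref{eq:D} gives
\begin{align}\label{eq:Delta}
\Delta_t(\lambda_1A_t + \lambda_{3,t}I) = \lambda_{3,t}(M_t - C_t).
\end{align}
Since $\fronorm{B_t} \leq Kt$ by~\eqref{eq:bounded} and $A_t^{-1} \preceq (k/t)I$, we have on $\Omega_t$
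\begin{align}\label{eq:close}
\fronorm{C_t} \leq K, \qquad \fronorm{\Delta_t} \leq K\eps_t(1 + \fronorm{M_t}).
\end{align}
We first bound $M_t$, which makes $\Delta_t$ small in the mean.

\begin{proposition}\label{prop:M}
Under~\ref{as:data}, \ref{as:l12} and~\ref{as:l3}, the numbers $m_t \defeq \EXP[\fronorm{M_t}\mathbf 1_{\Omega_t}]$, $t \geq k$, are bounded.
\end{proposition}

\begin{proof}
Let $\sigma \in (0,1]$ be the least positive eigenvalue of $\Sigma = \EXP[\by_1\by_1\trans]/\alpha_1^2$. Almost surely the atoms, and hence the columns of $M_t$, lie in the range of $\Sigma$. Write $P = P_{t+1}$ and $\gamma = \alpha_1^2/(\alpha_1^2 + 1/\lambda_{3,t+1}) \in (0,1)$. Then $P \preceq \gamma I$ and $\EXP[P \mid \F_t] \succeq \gamma\Sigma$. As $(I-P)^2 \preceq I - P$,
\begin{align*}
\EXP\big[\fronorm{(I-P)M_t}^2 \mid \F_t\big] \leq (1 - \gamma\sigma)\fronorm{M_t}^2.
\end{align*}
By~\eqref{eq:M} and Jensen's inequality,
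\begin{align*}
\EXP\big[\fronorm{M_{t+1}} \mid \F_t\big] \leq (1 - \gamma\sigma/2)\fronorm{M_t} + \gamma\fronorm{D_t}.
\end{align*}
Beyond a deterministic time, \eqref{eq:close} and~\ref{as:l3} give $\fronorm{D_t} \leq K + (\sigma/4)\fronorm{M_t}$ on $\Omega_t$. Since $\Omega_{t+1} \subseteq \Omega_t \in \F_t$, from then on
\begin{align*}
m_{t+1} \leq (1 - \gamma\sigma/4)\,m_t + \gamma K \leq \max\{m_t,\, 4K/\sigma\}.
\end{align*}
Each $m_t$ is finite, because for fixed $t$ the iterates are bounded by \eqref{eq:bounded}, \eqref{eq:D} and~\eqref{eq:M}.
\end{proof}

The next estimate is deterministic. It says that $C_t$ can stay bounded only if $\Delta_t$ is \emph{not} small.

\begin{proposition}\label{prop:growth}
Suppose that~\ref{as:l12} holds and $\twonorm{\bz_t} \leq \alpha_1$ for all $t$. On $\Omega_\infty$, for all $T \geq k$,
\begin{align*}
\log T \leq K + K\sum_{t=k}^{T}\frac{\fronorm{\Delta_t}}{t}.
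\end{align*}
\end{proposition}

\begin{proof}
Let $t \geq k$, and let $\bv$ and $\br$ be the coefficient and the residual at step $t+1$. Then $B_{t+1} = C_tA_t + (D_t\bv + \br)\bv\trans$ and $A_{t+1} = A_t + \bv\bv\trans$, so
\begin{align}\label{eq:rls}
C_{t+1} - C_t = (\br + \Delta_t\bv)\,\bv\trans A_{t+1}^{-1}.
\end{align}
By~\eqref{eq:opt}, $C_t\trans\br = \bv/\lambda_1 - \Delta_t\trans\br$. Therefore
\begin{align*}
\fronorm{C_{t+1}}^2 - \fronorm{C_t}^2 &\geq 2\inner{C_t}{C_{t+1} - C_t}\\
&= 2\,\bv\trans A_{t+1}^{-1}\big(\bv/\lambda_1 - \Delta_t\trans\br + C_t\trans\Delta_t\bv\big)\\
&\geq \frac{2}{\lambda_1}\,\bv\trans A_{t+1}^{-1}\bv - \frac{K}{t}\fronorm{\Delta_t},
\end{align*}
because $\bv$, $\br$ and $C_t$ are bounded and $A_{t+1}^{-1} \preceq (k/t)I$. Put $s_t = \tr A_t + \lambda_1\alpha_1^2$. By~\eqref{eq:bounded}, $A_{t+1} \preceq s_tI$, and so
\begin{align*}
\bv\trans A_{t+1}^{-1}\bv \geq \frac{\twonorm{\bv}^2}{s_t} = \frac{s_{t+1} - s_t}{s_t} \geq \log\frac{s_{t+1}}{s_t}.
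\end{align*}
Now sum over $k \leq t \leq T$, and use $\fronorm{C_{T+1}} \leq K$, $s_k \leq K$ and $s_{T+1} \geq T/k$.
\end{proof}

\begin{theorem}\label{thm:degenerate}
Under~\ref{as:data}, \ref{as:l12} and~\ref{as:l3}, almost surely $\liminf_t\sigma_{\min}(A_t/t) = 0$.
\end{theorem}

\begin{proof}
Integrate Proposition~\ref{prop:growth} over $\Omega_\infty$. By~\eqref{eq:close}, Proposition~\ref{prop:M} and~\ref{as:l3},
\begin{align*}
\PR(\Omega_\infty)\log T \leq K + K\sum_{t=k}^{T}\frac{\eps_t(1 + m_t)}{t} = o(\log T).
\end{align*}
Hence $\PR(\Omega_\infty) = 0$ for every $k$. The union of these events over $k$ is the event in~\ref{as:A}.
\end{proof}

\begin{theorem}[Theorem~3 of \citealp{shen2015}]\label{thm:main}
Under~\ref{as:data}, \ref{as:A}, \ref{as:l12} and~\ref{as:l3}, the sequence $D_t$ converges almost surely to a stationary point of $f$.
\end{theorem}

\begin{proof}
By~\ref{as:A}, almost every run on which the conclusion fails has $\liminf_t\sigma_{\min}(A_t/t) > 0$. By Theorem~\ref{thm:degenerate}, such runs form a null set.
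\end{proof}

This completes the proof of the main theorem. It also shows that no data distribution satisfies all four hypotheses. We turn to the two supplements.

The distribution of the atoms entered only through Proposition~\ref{prop:M}, and in most cases it is irrelevant. The following result is proved in Appendix~\ref{app:atoms}.

\begin{proposition}\label{prop:atoms}
Suppose that~\ref{as:l12} and~\ref{as:l3} hold, that $\twonorm{\bz_t} \leq \alpha_1$, and that the atoms are arbitrary. The conclusion of Theorem~\ref{thm:degenerate}, and with it Theorem~\ref{thm:main}, remains valid in each of these cases:
\begin{enumerate}
\item $\lambda_{3,t} = o(t/\log t)$;
\item $\eps_t$ is non-increasing, the $\bz_t$ are identically distributed, and $\bz_{t+1}$ is independent of $\F_t$;
\item $d \geq 3$.
\end{enumerate}
\end{proposition}

One cannot rescue the theorem by deleting~\ref{as:A}. Take $d = 1$, $\lambda_1 = \lambda_2 = \lambda_{3,t} = 1$ and $\bz_t = \by_t = D_0 = (1,0)\trans$. Then $D_t$ and $M_t$ are multiples of this vector, which we identify with scalars. We have $\be_t = \boldsymbol 0$ and
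\begin{align*}
v_t = \frac{D_{t-1}}{1 + D_{t-1}^2}, \qquad M_t = \frac{M_{t-1} + D_{t-1}}{2}, \qquad D_t = \frac{\sum_{i \leq t}v_i + M_t}{\sum_{i \leq t}v_i^2 + 1}.
\end{align*}
By induction, $0 < v_t \leq 1/2$ and $M_t, D_t \geq 1/2$ for all $t \geq 1$. By~\eqref{eq:radial}, no point $D \geq 1/2$ is stationary.

What survives is a statement about gradients. To cover a repaired algorithm at the same time, fix $\kappa \geq 0$, let $f_\kappa(D) = f(D) + \frac{\kappa}{2}\fronorm{D}^2$, and replace~\eqref{eq:D} by
\begin{align}\label{eq:ridge}
D_t = (\lambda_1B_t + \lambda_{3,t}M_t)(H_t + \lambda_{3,t}I)^{-1}, \qquad H_t \defeq \lambda_1A_t + \kappa tI.
\end{align}
The choice $\kappa = 0$ is OLRSC itself.

\begin{theorem}\label{thm:direct}
Suppose that~\ref{as:data}, \ref{as:l12} and~\ref{as:l3} hold and that $\eps_t$ is non-increasing. Almost surely, the iterates~\eqref{eq:ridge} have the following properties.
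\begin{enumerate}
\item $\frac1T\sum_{t=1}^{T}\fronorm{\nabla f_\kappa(D_t)}^2 \to 0$.
\item If $\liminf_t\sigma_{\min}(H_t/t) > 0$, which is automatic when $\kappa > 0$, then $D_t$ is bounded and $\nabla f_\kappa(D_t) \to 0$. In particular, every accumulation point is stationary for $f_\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:direct}. The monotonicity condition holds for constant $\lambda_3$ and for the schedule $\lambda_{3,t} = \sqrt{t/p}$ used in the experiments of \citet{shen2015}. For $\kappa = 0$, the second claim is the conclusion that their subsequence argument aims at, here derived without Theorem~\ref{thm:degenerate}.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for OLRSC follows from a contraction estimate for $M_t$ and one telescoping sum for $\fronorm{C_t}^2$. These show that its nondegeneracy assumption fails almost surely, because the expected loss always favors a larger basis. Without that assumption, and for the usual schedules, the gradients still vanish on average. Any fixed ridge term gives bounded iterates that approach the stationary set of the penalized loss.

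\appendix

\section{Proofs}

\subsection{Technical Lemmas}

Theorem~\ref{thm:direct} uses two classical facts.

\begin{lemma}[\citealp{robbins1971}]\label{lem:rs}
Let $\psi_t$, $a_t$, $c_t$ be nonnegative and adapted to $\F_t$. Suppose that, almost surely, $\EXP[\psi_{t+1} \mid \F_t] \leq \psi_t + a_t - c_t$ for all $t$ and $\sum_t a_t < \infty$. Then almost surely $\psi_t$ has a finite limit and $\sum_t c_t < \infty$.
\end{lemma}

\begin{lemma}[Kronecker]\label{lem:kronecker}
If $\sum_t b_t/t$ converges, then $\frac1T\sum_{t \leq T}b_t \to 0$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

\begin{proof}
Let $(\bv,\be)$ be optimal at $D$ and put $\bw = \lambda_1\br$. Using the same pair at $D' = D + W$ gives
\begin{align*}
\ell(D';\bz) \leq \ell(D;\bz) - \bw\trans W\bv + \frac{\lambda_1}{2}\twonorm{W\bv}^2.
\end{align*}
Optimality in $\be$ means that $\lVert\bw\rVert_\infty \leq \lambda_2$ and $\bw\trans\be = \lambda_2\onenorm{\be}$. For any $(\bv',\be')$, with $\br' = \bz - D'\bv' - \be'$,
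\begin{align*}
\frac{\lambda_1}{2}\twonorm{\br'}^2 \geq \bw\trans\br' - \frac{\twonorm{\bw}^2}{2\lambda_1}, \qquad
\frac{\twonorm{\bv'}^2}{2} \geq \bw\trans D'\bv' - \frac{\twonorm{(D')\trans\bw}^2}{2}, \qquad
\lambda_2\onenorm{\be'} \geq \bw\trans\be'.
\end{align*}
Adding these yields $\ell(D';\bz) \geq \bw\trans\bz - \twonorm{\bw}^2/(2\lambda_1) - \twonorm{(D')\trans\bw}^2/2$. Equality holds when $W = 0$, because $D\trans\bw = \bv$. Hence
\begin{align*}
\ell(D';\bz) \geq \ell(D;\bz) - \bw\trans W\bv - \frac12\twonorm{W\trans\bw}^2.
\end{align*}
By~\eqref{eq:bounded}, both quadratic terms are at most $\frac{L}{2}\fronorm{W}^2$ in size. Taking expectations gives the gradient formula and the stated inequality. The minimizer $(\bv,\be)$ is unique and bounded, hence continuous in $D$, so $\nabla f$ is continuous by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

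\begin{proof}
Define
\begin{align*}
g_t(D) = \frac1t\sum_{i=1}^{t}\tl(D,\bv_i,\be_i;\bz_i) + \frac{\kappa}{2}\fronorm{D}^2, \qquad \text{so that} \qquad \nabla g_t(D) = \frac{DH_t - \lambda_1B_t}{t}.
\end{align*}
By~\eqref{eq:ridge}, $D_t$ minimizes $g_t(D) + \frac{\eps_t}{2}\fronorm{D - M_t}^2$. Let $\psi_t \geq 0$ be the minimum value.

\emph{Step 1: $g_t$ nearly majorizes $f_\kappa$.} Put $\bx_i = \bz_i - \be_i$. The ridge regression formula reads
\begin{gather*}
\min_{\bv}\tl(D,\bv,\be_i;\bz_i) = \inner{\theta(D)}{\xi_i}, \\
\theta(D) = \Big(\tfrac12(DD\trans + I/\lambda_1)^{-1},\ \lambda_2\Big), \qquad \xi_i = \big(\bx_i\bx_i\trans,\ \onenorm{\be_i}\big).
\end{gather*}
Both $\theta(D)$ and $\xi_i$ are uniformly bounded vectors in $\R^{p\times p}\times\R$, and
\begin{align*}
\tl(D,\bv_i,\be_i;\bz_i) \geq \inner{\theta(D)}{\xi_i} \geq \ell(D;\bz_i).
\end{align*}
Let $\bar\xi_i = \EXP[\xi_i \mid \F_{i-1}]$, which is an integral over $\bz_i$ with $D_{i-1}$ held fixed. Then $\inner{\theta(D)}{\bar\xi_i} \geq f(D)$ for all $D$ at once. Consequently, for a suitable $K$,
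\begin{align*}
h_t \defeq g_t - f_\kappa + \rho_t \geq 0 \ \text{ everywhere}, \qquad \text{where } \rho_t \defeq \frac{K}{t}\Big\lVert\sum_{i=1}^{t}(\xi_i - \bar\xi_i)\Big\rVert_2.
\end{align*}
The summands are bounded and uncorrelated. So $\EXP\rho_t \leq K/\sqrt t$, and $\sum_t\rho_t/t < \infty$ almost surely.

\emph{Step 2: descent.} By~\eqref{eq:M}, $D_t - M_{t+1} = (I - P_{t+1})(D_t - M_t)$, whose norm is at most $\fronorm{D_t - M_t}$. Evaluating the next objective at $D_t$ and using $\eps_{t+1} \leq \eps_t$, we obtain
\begin{align*}
\psi_{t+1} - \psi_t \leq g_{t+1}(D_t) - g_t(D_t) = \frac{\ell(D_t;\bz_{t+1}) + \frac{\kappa}{2}\fronorm{D_t}^2 - g_t(D_t)}{t+1}.
\end{align*}
With $b_t = h_t(D_t) \geq 0$, the right side has conditional mean $(\rho_t - b_t)/(t+1)$ given $\F_t$. By Lemmas~\ref{lem:rs} and~\ref{lem:kronecker}, almost surely $\psi_t$ is bounded and $\frac1T\sum_{t \leq T}b_t \to 0$. The optimality of $D_t$ then gives
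\begin{align}\label{eq:pull}
\fronorm{\nabla g_t(D_t)}^2 = \eps_t^2\fronorm{D_t - M_t}^2 \leq 2\eps_t\psi_t \to 0.
\end{align}

\emph{Step 3: the first claim.} By Proposition~\ref{prop:grad} and $\lambda_1A_t/t \preceq LI$,
\begin{align*}
0 \leq h_t(D_t + W) \leq b_t + \inner{\nabla h_t(D_t)}{W} + L\fronorm{W}^2 \quad \text{for all } W.
\end{align*}
Minimizing over $W$ shows that $\fronorm{\nabla h_t(D_t)}^2 \leq 4Lb_t$. Since $\nabla f_\kappa = \nabla g_t - \nabla h_t$, the claim follows from Step~2.

\emph{Step 4: the second claim.} Fix a run on which $H_t^{-1} = O(1/t)$, and put $C_t = \lambda_1B_tH_t^{-1}$ for large $t$. For $\kappa = 0$ this agrees with the earlier definition. The matrices $C_t$ are bounded, and
\begin{align}
C_t - C_{t-1} &= \big(\lambda_1(\bx_t - C_{t-1}\bv_t)\bv_t\trans - \kappa C_{t-1}\big)H_t^{-1} = O(1/t), \notag\\
D_t - C_t &= t\,\nabla g_t(D_t)H_t^{-1} \to 0, \label{eq:track}
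\end{align}
where the last step uses~\eqref{eq:pull}. Thus $D_t$ is bounded. Let $\eta > 0$. As $\nabla f_\kappa$ is uniformly continuous on bounded sets, there is $\tau > 0$ such that $\fronorm{\nabla f_\kappa(D_s) - \nabla f_\kappa(D_t)} \leq \eta$ whenever $t$ is large and $t \leq s \leq (1+\tau)t$. If $\fronorm{\nabla f_\kappa(D_t)} \geq 2\eta$ for such a $t$, the average in the first claim is at least $\eta^2\tau/(1+\tau)$ at $T = \lfloor(1+\tau)t\rfloor$. This can happen only finitely often.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:atoms}}\label{app:atoms}

\begin{proof}
By Proposition~\ref{prop:growth}, no run in $\Omega_\infty$ has $\Delta_t \to 0$. In the first two cases it therefore suffices to prove that $\Delta_t \to 0$ almost surely on $\Omega_\infty$.

\emph{Case 1.} Put $N_t = M_t - C_t$ and $S_t = \lambda_1A_t(\lambda_1A_t + \lambda_{3,t}I)^{-1}$, so that $0 \preceq S_t \preceq I$. Equation~\eqref{eq:Delta} gives $D_t - M_t = -N_tS_t$, and then~\eqref{eq:M} gives
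\begin{align*}
N_{t+1} = N_t - P_{t+1}N_tS_t - (C_{t+1} - C_t).
\end{align*}
The map $N \mapsto P_{t+1}NS_t$ is self-adjoint with spectrum in $[0,1]$, so subtracting it from the identity gives a nonexpansive map. In~\eqref{eq:rls}, the vector $\br + \Delta_t\bv = \bz_{t+1} - \be_{t+1} - C_t\bv$ is bounded, so $\fronorm{C_{t+1} - C_t} \leq K/t$. Hence $N_t = O(\log t)$, and~\eqref{eq:Delta} yields $\Delta_t = O(\eps_t\log t) \to 0$.

\emph{Case 2.} The proof of Theorem~\ref{thm:direct} uses the atoms only through $0 \preceq P_t \preceq I$. Apply~\eqref{eq:track} with $\kappa = 0$.

\emph{Case 3.} Let $\mathcal S \subseteq \R^d$ be the span of $\bv_1$ and $\bu_1$, and suppose that $\bv_i, \bu_i \in \mathcal S$ for all $i \leq t$. Then the rows of $B_t$ and $M_t$ lie in $\mathcal S$, and the symmetric matrix $(\lambda_1A_t + \lambda_{3,t}I)^{-1}$ preserves $\mathcal S$. So the rows of $D_t$ lie in $\mathcal S$. By~\eqref{eq:opt} and the formula for $\bu_{t+1}$, so do $\bv_{t+1}$ and $\bu_{t+1}$. By induction, $\rank A_t \leq 2 < d$ for all $t$.
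\end{proof}

\end{document}
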